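# Rate-Optimal Designs for Spatial Interference with Unbounded Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study experiments for the global average treatment effect when interference decays with distance. Existing rate-optimality results for this model bound outcomes and spillovers uniformly over units. We bound only the $p$th moment of the outcomes and the $q$th moment of the spillovers. For every $p>1$, $q\ge1$, dimension, and decay function, we determine the minimax mean-squared error up to a constant factor, over all designs and all estimators. For $p\ge2$, the rate known for bounded outcomes remains attainable and optimal. For $p<2$ and $q>1$, the optimum is attained by a design whose cluster sizes follow a power law, together with an estimator that slices each outcome into layers and uses a different cluster size for each layer. Under polynomial decay, this pair improves by a power of the sample size on every linear estimator and on every design that independently randomizes a fixed set of clusters. We also find the optimal length of a confidence interval. It can be polynomially smaller than the minimax root mean-squared error, in which case no design is optimal for both criteria.

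## 1. Introduction

An experimenter assigns binary treatments to a set $\mathcal N_n$ of $n$ units located in $\mathbb R^d$. Under the assignment $\mathbf z\in\{0,1\}^n$, unit $i$ has outcome $Y_i(\mathbf z)$, which may depend on every coordinate of $\mathbf z$. The goal is to estimate the *global average treatment effect*
$$\theta_n=\frac1n\sum_{i\in\mathcal N_n}\big(Y_i(\mathbf 1)-Y_i(\mathbf 0)\big),$$
the average gain from treating everyone instead of no one.

Leung [11] showed how to do this in the plane when outcomes are uniformly bounded and treatments beyond distance $s$ move any unit's outcome by at most $\psi(s)$. His main theorem concerns a Horvitz-Thompson estimator with exposure radius $r$ and square clusters with sides of order $r$. It bounds the root mean-squared error by a multiple of
$$\psi(r)+(r^d/n)^{1/2}. \tag{1}$$
When $\psi(s)$ decays like $s^{-\gamma}$, the best $r$ gives the rate $n^{-1/(2+d/\gamma)}$. Faridani and Niehaus [6] extended this rate to all $d$ and $\gamma>0$. They also proved that no design can improve on it if the estimator is linear in the outcomes.

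Uniform bounds are a poor description of outcomes such as revenue, wealth, or insurance losses, where a few units can account for much of the total. Cluster randomization is especially exposed to such units. If they are located close together, one coin flip assigns them all to the same arm, and their outcomes under the other arm go unobserved. We therefore assume only that outcomes have a bounded $p$th moment across units and that spillovers decay in $q$th mean. The case $p=q=\infty$ contains the model of [11]. We make three contributions.

First, we determine the minimax risk over all designs and estimators, up to constants, for every $p\in(1,\infty]$, $q\in[1,\infty]$, and non-increasing $\psi$. The bound (1) needs only $p=2$ and $q=1$. Below two moments, new rates appear. For example, if $1<p\le2$, $q=\infty$, and $\psi(s)=\min\{1,s^{-\gamma}\}$, the minimax root mean-squared error has order
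$$n^{-1/A},\qquad A=\max\Big\{\frac{4p}{3p-2}+\frac d\gamma,\ \frac p{p-1}\Big\}. \tag{2}$$
The second entry is the exponent without interference. So for $p<2$ and a large enough finite $\gamma$, interference has no effect on the rate. This never happens with bounded outcomes.

Second, we show that the existing methods cannot attain (2) when $p<2$. Under any design, linear estimators are limited to the rate $n^{-1/A_0}$, where $A_0=p/(p-1)+d/\gamma>A$. Up to a logarithm, the same limit applies to all estimators if the design independently randomizes a fixed set of clusters. Our design mixes many small clusters with a few randomly placed large ones. Our estimator uses the small clusters for the tails of the outcome distribution and the large clusters for its center.

Third, we determine the order of the shortest uniformly valid confidence intervals. For these, $4p/(3p-2)$ in (2) is replaced by $(p+2)/p$, which is smaller when $p<2$, and the optimal design uses large clusters more often.

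### 1.1. Related Literature

The closest papers are [11] and [6]. Leung [12] treats other estimands and clusters built by $k$-medoids. Faridani and Leung [5] prove minimax optimality among linear estimators when treatments are assigned to sites. All four assume bounded responses.

For network interference confined to known neighborhoods, Kandiros, Harshaw and Sävje [8] and Karwa and Airoldi [10] bound the minimax risk over all estimators. The former allow moment conditions of order two or more and adapt Le Cam's method to design-based inference, as we also do. Our main results concern moments below two and interference of unlimited range. Chen, Kiesel and Woody [3] study the different question of studentized inference when a few units dominate an experiment.

Several of our ingredients are known. Truncation and the rate $n^{-(1-1/p)}$ are standard in heavy-tailed mean estimation [2, 4]. Ugander and Yin [15] proposed randomizing the clustering itself. Drawing independent requests for exposure and resolving conflicts by priority is the mechanism of the conflict graph design [9], and the resulting partition resembles Matheron's dead leaves model [1]. Our telescoping sum over levels is in the spirit of multilevel Monte Carlo [7]. To our knowledge, the matching of outcome magnitudes to cluster sizes, the resulting rates, and the lower bounds for $p<2$ are new.

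### 1.2. Outline

Section 2 states the assumptions and constructs the design and estimator. Section 3 gives the minimax risk and works out examples. Section 4 treats confidence intervals, and Section 5 concludes. Proofs not given in the text are in Appendix A.

## 2. Setup

Potential outcomes are non-random. A *design* is a random element $\xi$, whose law does not depend on the potential outcomes, together with an assignment $\mathbf D\in\{0,1\}^n$ determined by $\xi$. We observe $Y_i=Y_i(\mathbf D)$. An *estimator* is any measurable function of $\xi$ and $(Y_i)_i$. It is *linear* if it has the form $n^{-1}\sum_i\omega_i(\xi)Y_i$. A *procedure* is a design paired with an estimator.

For a vector indexed by units, write $\|x\|_p=(n^{-1}\sum_i|x_i|^p)^{1/p}$ and $\|x\|_\infty=\max_i|x_i|$. Fix $p\in(1,\infty]$ and $q\in[1,\infty]$, and let $\bar Y_i=\max_{\mathbf z}|Y_i(\mathbf z)|$.

**Assumption 1 (Moments).** $\|\bar Y\|_p\le1$.

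Any other finite bound reduces to this one by rescaling the outcomes.

### 2.1. Spatial Interference

We identify units with their locations. Let $\rho$ be the sup metric and $\mathcal N(i,s)=\{k\in\mathcal N_n:\rho(i,k)\le s\}$.

**Assumption 2 (Increasing Domain).** Distinct units are at distance at least 1, and $\mathcal N_n$ lies in a cube of side $Ln^{1/d}$ for a constant $L\ge1$.

Up to the unit of length, this is the geometry of [11] and [6]. It implies that a half-open cube of integer side $s$ holds at most $s^d$ units. We maintain it throughout.

The sensitivity of unit $i$ to treatments beyond distance $s$ is
$$\Delta_i(s)=\max\big\{|Y_i(\mathbf z)-Y_i(\mathbf z')|:\ z_k=z'_k\text{ for all }k\in\mathcal N(i,s)\big\}.$$

**Assumption 3 (Interference).** For a given non-increasing $\psi:[0,\infty)\to[0,\infty)$, we have $\|\Delta(s)\|_q\le\psi(s)$ for all $s\ge0$.

We do not need the condition $\sum_s s\,\psi(s)<\infty$ of [11]. When $q<\infty$, some units may respond strongly to distant treatments, provided such units are rare.

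Two examples show how $p$ and $q$ arise. The reduced form of the Cliff-Ord model is $Y_i(\mathbf z)=\sum_kV_{ik}(\beta z_k+e_k)$. Suppose $\sum_i|V_{ik}|$ and $\sum_k|V_{ik}|(1+\rho(i,k))^\gamma$ are uniformly bounded. Then Assumption 3 holds with $q=\infty$ and $\psi(s)$ of order $s^{-\gamma}$, as in Proposition 1 of [11]. By Jensen's inequality, $\|\bar Y\|_p$ is at most a multiple of $|\beta|+\|e\|_p$, so the errors need not be bounded. For the second example, multiply outcomes that satisfy the assumptions of [11] by unit sizes with a bounded $p$th moment. Our assumptions then hold, after rescaling, with $q=p$.

Let $\mathcal Y$ be the set of potential outcomes satisfying Assumptions 1 and 3. The minimax root mean-squared error is
$$\mathcal R_n=\inf_{\text{procedures}}\ \sup_{\mathcal Y}\ \mathbf E\big[(\hat\theta-\theta_n)^2\big]^{1/2}.$$
We call $1<p<2$, $q>1$ the *heavy-tailed case*. Unless stated otherwise, the constants $c,C,c_1,c_2,\dots$ and those implicit in $\lesssim$, $\gtrsim$, and $\asymp$ are positive and depend only on $(d,L,p,q)$. In particular, they do not depend on $n$, $\psi$, or the locations.

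### 2.2. Design and Estimator

Call a positive integer $r$ *admissible* if $r^d\le n$. The design has three parameters: an admissible $r$, an exponent $\alpha>0$, and an integer $J\ge0$. For $0\le j\le J$, put
$$m=\frac n{r^d},\qquad r_j=2^jr,\qquad v_j=\frac{r_j^d}n=\frac{2^{jd}}m,\qquad \pi_j=\frac{1-2^{-d\alpha}}{2\cdot5^d}\,2^{-jd\alpha}.$$
Note that $5^d\sum_j\pi_j\le1/2$.

Let $\mathcal Q_j$ be the set of *level-$j$ cubes* $r_j(k+[0,1)^d)$, $k\in\mathbb Z^d$. Write $\pi_Q=\pi_j$ for $Q\in\mathcal Q_j$. Let $3Q$ and $5Q$ be the half-open cubes concentric with $Q$ whose sides are three and five times as long.

**Assumption 4 (Design).** Each cube $Q$ independently receives label $\xi_Q=1$ with probability $\pi_Q$, label $\xi_Q=0$ with probability $\pi_Q$, and no label ($\xi_Q=*$) otherwise. Unit $i$ is assigned the label of the highest-level labeled cube $Q$ with $i\in3Q$. Ties, and units with no such cube, are handled by any fixed rule.

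Only the finitely many cubes for which $5Q$ contains a unit play a role. For $Q\in\mathcal Q_j$, let $\Gamma(Q)$ be the set of cubes $H$ of level at least $j$ with $Q\subset5H$. It includes $Q$ and has exactly $5^d$ members at each level $j,\dots,J$. For $t\in\{0,1\}$, define
$$W_{tQ}=\frac{\mathbf 1\{\xi_Q=t\}}{\pi_Q}\prod_{H\in\Gamma(Q)\setminus\{Q\}}\frac{\mathbf 1\{\xi_H\ne1-t\}}{1-\pi_H}. \tag{3}$$
Then $\mathbf E[W_{tQ}]=1$ and $0\le W_{tQ}\le2/\pi_Q$.

Every cube $H$ of level at least $j$ for which $3H$ meets $3Q$ belongs to $\Gamma(Q)$. Hence $W_{tQ}>0$ implies that all units in $3Q$ are assigned $t$, and so
$$W_{tQ}>0\quad\Longrightarrow\quad|Y_i-Y_i(t\mathbf 1)|\le\Delta_i(r_j)\ \text{ for all units }i\in Q. \tag{4}$$
Our estimators have the form
$$\hat\theta=\frac1n\sum_{j=0}^J\sum_{Q\in\mathcal Q_j}(W_{1Q}-W_{0Q})\sum_{i\in Q}g_j(Y_i).$$

The *single-scale procedure* takes $J=0$, $\alpha=1$, and $g_0(y)=y$. Its estimator is linear.

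The *layered procedure*, used in the heavy-tailed case, has parameters $(r,\alpha)$ and takes
$$\kappa=\frac{p(1+\alpha)}{2-p}>1,\qquad u_j=\frac{2^{jd\kappa}}m,\qquad J=\max\{j:u_j\le1\}.$$
Its thresholds are $\tau_j=u_j^{-1/p}$ for $j\le J$ and $\tau_{J+1}=0$. With $[y]_\tau$ denoting the point of $[-\tau,\tau]$ nearest to $y$, it uses
$$g_j(y)=[y]_{\tau_j}-[y]_{\tau_{j+1}}.$$
Each $g_j$ is odd, non-decreasing, 1-Lipschitz, bounded by $\tau_j$, and zero on $[-\tau_{j+1},\tau_{j+1}]$. The layers sum to $[y]_{\tau_0}$.

Finally, let $\bar p=\min\{p,2\}$ and
$$\varepsilon_r=(r^d/n)^{1-1/\bar p}.$$
Substitution shows that the layered procedure satisfies
$$\tau_0^{1-p}=\varepsilon_r,\qquad 2^{jd\alpha}v_ju_j\tau_j^2=\varepsilon_r^2\quad(0\le j\le J). \tag{5}$$

**Remark 1 (Choice of parameters).** A treated cluster holding a share $v$ of the units hides control outcomes that can contribute $v^{1-1/p}$ to $\theta_n$. A procedure with mean-squared error $\varepsilon^2$ can therefore treat that whole cluster with probability at most $\varepsilon^2v^{-(2-2/p)}$. With $\alpha=2-2/p$, our design meets this limit at every level, up to a constant.

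Large clusters are then rare and carry large weights, so they can be used only for layers of small height. The high layers must rely on small clusters. They can afford to, because only a share of order $u_j$ of the units can reach layer $j$, and spillovers to the other units do not affect that layer.

## 3. Rate-Optimal Designs

### 3.1. Rate of Convergence

The term $\psi(r)$ in (1) is replaced by a weighted norm of $\psi$ across levels:
$$B_r(\alpha)=\Big(\sum_{j=0}^J\psi(r_j)^q\,u_j^{q-1}\Big)^{1/q}.$$
For $q=\infty$, we set $B_r(\alpha)=\max_j\psi(r_j)u_j$.

**Theorem 1.** *In the heavy-tailed case, the layered procedure with $\alpha=2-2/p$ and any admissible $r$ satisfies*
$$\sup_{\mathcal Y}\mathbf E\big[(\hat\theta-\theta_n)^2\big]^{1/2}\lesssim\varepsilon_r+B_r(\alpha).$$

*Proof.* The argument up to (7) also applies to $\alpha=p-1$, which is used in Section 4.

Let $\mu_j$ be the share of units with $\bar Y_i>\tau_{j+1}$. For $j<J$, we have $1/u_j=2^{d\kappa}\tau_{j+1}^p$, and summing a geometric series gives $\sum_{j<J}\tau_{j+1}^p\mathbf 1\{\bar Y_i>\tau_{j+1}\}\lesssim\bar Y_i^p$. Also $1/u_J<2^{d\kappa}$. By Assumption 1,
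$$\sum_{j=0}^J\mu_j/u_j\lesssim1. \tag{6}$$

Fix $t\in\{0,1\}$, and for $Q\in\mathcal Q_j$ define the non-random numbers
$$a_Q=\frac1n\sum_{i\in Q}g_j(Y_i(t\mathbf 1)),\qquad e_Q=\frac1n\sum_{i\in Q}\min\{\Delta_i(r_j),2g_j(\bar Y_i)\}.$$
By (4) and the properties of $g_j$, the quantity $n^{-1}\sum_{i\in Q}g_j(Y_i)$ is within $e_Q$ of $a_Q$ whenever $W_{tQ}>0$. So the arm-$t$ part of $\hat\theta$ differs from $n^{-1}\sum_iY_i(t\mathbf 1)$ by at most
$$\Big|\sum_Q(W_{tQ}-1)a_Q\Big|+\Big|\sum_Q(W_{tQ}-1)e_Q\Big|+\sum_Qe_Q+\Big|\sum_Qa_Q-\frac1n\sum_iY_i(t\mathbf 1)\Big|,$$
where sums over $Q$ range over all levels.

The last term is at most $n^{-1}\sum_i\bar Y_i\mathbf 1\{\bar Y_i>\tau_0\}\le\tau_0^{1-p}=\varepsilon_r$. For the third term, apply Hölder's inequality over units and then over levels:
$$\sum_Qe_Q\le\sum_j\frac1n\sum_i\Delta_i(r_j)\mathbf 1\{\bar Y_i>\tau_{j+1}\}\le\sum_j\psi(r_j)\mu_j^{1-1/q}\le B_r(\alpha)\Big(\sum_j\frac{\mu_j}{u_j}\Big)^{1-1/q}.$$
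Using (6) and adding the two arms,
$$|\hat\theta-\theta_n|\le2\varepsilon_r+CB_r(\alpha)+|S_1|+\dots+|S_4|, \tag{7}$$
where each $S_k$ is a sum of the form
$$S=\sum_Q(W_{tQ}-1)x_Q,\qquad x_Q\text{ non-random},\qquad|x_Q|\le\frac2n\sum_{i\in Q}g_j(\bar Y_i)\ \text{ for }Q\in\mathcal Q_j. \tag{8}$$
The terms of $S$ are dependent over long distances, because one large cube can override all the smaller cubes beneath it. Lemma A.2(a) shows that $\mathbf E[S^2]\lesssim\varepsilon_r^2$ nonetheless, which completes the proof. ∎

Optimizing over admissible $r$ leads to the rates
$$\phi_n(\alpha)=\min\Big\{1,\ \min_r\big[\varepsilon_r+B_r(\alpha)\big]\Big\},\qquad\phi_n^0=\min\Big\{1,\ \min_r\big[\varepsilon_r+\psi(r)\big]\Big\}.$$
The entry 1 corresponds to the estimator $\hat\theta=0$, whose error is at most 2. Our main result is that no procedure improves on these rates.

**Theorem 2.**

*(a) In the heavy-tailed case, $\mathcal R_n\asymp\phi_n(2-2/p)$.*

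*(b) If $p\ge2$ or $q=1$, then $\mathcal R_n\asymp\phi_n^0$.*

*Proof.* See Appendix A. ∎

Part (a) is the substantial case. Part (b) is simpler and completes the range of $(p,q)$. Its upper bound comes from the single-scale procedure, whose error is of order at most $\varepsilon_r+\psi(r)$ for every $(p,q)$. For $p\ge2$, this is (1) under weaker assumptions.

The next result shows that neither the nonlinear estimator nor the departure from fixed clusters can be dropped.

**Theorem 3.** *Let $1<p<2$ and $q\in[1,\infty]$.*

*(a) The minimax root mean-squared error over all designs and all linear estimators is $\asymp\phi_n^0$.*

*(b) Suppose the design fixes a partition of $\mathcal N_n$ into clusters of any shapes and sizes and treats them independently with probability $\varpi\in(0,1)$. Then every estimator has worst-case root mean-squared error at least $c\,\phi_n^0/(\log2n)^{1-1/p}$, where $c$ may also depend on $\varpi$.*

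*Proof.* See Appendix A. ∎

### 3.2. Design Examples

In this subsection, constants may also depend on the decay exponent $\gamma$.

*Polynomial decay.* Let $\psi(s)=\min\{1,s^{-\gamma}\}$. Balancing the two terms in $\phi_n^0$ gives $\phi_n^0\asymp n^{-1/A_0}$, where $A_0=\bar p/(\bar p-1)+d/\gamma$. The layered rates are as follows.

**Proposition 1.** *Consider the heavy-tailed case with this $\psi$, $n\ge2$, and $\alpha\in\{2-2/p,\ p-1\}$. Put*
$$A_1=\frac d\gamma+\begin{cases}4p/(3p-2),&\alpha=2-2/p,\\(p+2)/p,&\alpha=p-1,\end{cases}\qquad A_2=\frac p{p-1}\Big(1+\frac d\gamma\max\Big\{\frac1q-\frac1p,0\Big\}\Big).$$
*If $q\le p$ and $A_1=A_2$, then $\phi_n(\alpha)\asymp\big(n/(\log n)^{d/(\gamma q)}\big)^{-1/A_1}$. Otherwise $\phi_n(\alpha)\asymp n^{-1/\max\{A_1,A_2\}}$.*

*Proof.* See Appendix A. ∎

Since $p<2$, we have $A_1<A_0$. Since $q>1$, we have $A_2<A_0$. The improvement over both classes in Theorem 3 is therefore polynomial throughout the heavy-tailed case. Table 1 gives the rates for $d=\gamma=2$, the worst-case benchmark of [11].

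**Table 1.** Optimal rates for $d=\gamma=2$ and $q=\infty$.

| Moment | Root MSE, linear estimators | Root MSE, all estimators | Interval length (Section 4) |
|---|---|---|---|
| $p\ge2$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $p=3/2$ | $n^{-1/4}$ | $n^{-5/17}$ | $n^{-3/10}$ |
| $p=4/3$ | $n^{-1/5}$ | $n^{-1/4}$ | $n^{-1/4}$ |

*Exponential decay.* Let $\psi(s)=e^{-s}$, $p<2$, and $q\ge p$. At $r=1$, the sum defining $B_r(\alpha)$ is dominated by a convergent series, and $B_1(\alpha)\lesssim n^{-(1-1/q)}\le\varepsilon_1$. Hence $\mathcal R_n\asymp n^{-(1-1/p)}$, the rate without interference. The best linear rate is $((\log n)^d/n)^{1-1/p}$.

*Bounded spillovers of finite range.* Let $p<2$, $q=\infty$, and $\psi(s)=\mathbf 1\{s<K\}$ for an admissible $K$ that may grow with $n$. Then $B_r(\alpha)=0$ for $r\ge K$, and $B_r(\alpha)\asymp\min\{1,(K^d/n)^\kappa m^{\kappa-1}\}$ for $r<K$. Balancing against $\varepsilon_r$ gives
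$$\mathcal R_n\asymp\max\big\{n^{-(1-1/p)},\ (K^d/n)^{(3p-2)/(3p+2)}\big\}.$$
The best linear rate is $(K^d/n)^{1-1/p}$.

### 3.3. Practical Recommendations

If a second moment bound is credible, the cluster sizes derived in [11] and [6] remain of the right order, even when spillovers decay only on average. In the heavy-tailed case, one should rescale the outcomes to satisfy Assumption 1 and choose $r$ by minimizing $\varepsilon_r+B_r(\alpha)$. This one-dimensional search is the only place where $\psi$ and $q$ enter the procedure.

These recommendations concern rates. The constant in $\pi_j$ was chosen to keep the proofs short, and it leaves most cubes unlabeled. It would need tuning in an application.

## 4. Inference

Mean-squared error penalizes rare large errors, which a confidence interval at a fixed level can ignore. This leaves room for more large clusters, so we now take $\alpha=p-1$, which is smaller than $2-2/p$.

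Say that a procedure *misses by $x$* if $\mathbf P(|\hat\theta-\theta_n|\ge x)\ge1/8$ for some potential outcomes in $\mathcal Y$.

**Theorem 4.** *Consider the heavy-tailed case.*

*(a) There is a constant $C_*$ such that, for any admissible $r$ and $\eta\in(0,1)$, the layered procedure with $\alpha=p-1$ satisfies*
$$\sup_{\mathcal Y}\mathbf P\Big(|\hat\theta-\theta_n|>C_*\big(B_r(p-1)+\eta^{-1/p}\varepsilon_r\big)\Big)\le\eta.$$

*(b) Every procedure misses by $c\,\phi_n(p-1)$.*

*(c) Suppose a design admits an estimator with worst-case root mean-squared error at most $K\mathcal R_n$, where $K\ge1$. Then under this design every estimator misses by $c\,\mathcal R_n/K$.*

*Proof.* See Appendix A. ∎

By (c), a design that is optimal for mean-squared error cannot attain the rate $\phi_n(p-1)$ in probability when $\phi_n(p-1)=o(\mathcal R_n)$. The row $p=3/2$ of Table 1 is an example.

### 4.1. Proof Sketch

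For (a), we identify the cubes whose surroundings carry a large total outcome. With high probability none of them receives the label opposite to the arm being estimated. Conditional on this event, the labels remain independent and a variance bound applies.

For the lower bounds, we place disjoint groups of units at several scales and count those that the design fully treats, with a weight for each scale. If this count is small, we add an effect that appears only when a whole group is treated, and we mask it with a random baseline for each group. If the count is large, we give a few random groups very large control outcomes, and some of these go unobserved. Every design is vulnerable to one of the two constructions. Theorem 2(a) uses the same construction of groups.

### 4.2. Confidence Interval

By Theorem 4(a), the interval
$$\hat\theta\pm C_*\big(B_r(p-1)+\eta^{-1/p}\varepsilon_r\big)$$
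has coverage at least $1-\eta$ over $\mathcal Y$ for every $n$. Take $\eta=0.05$, optimize $r$, and intersect with $[-2,2]$. The length is then $\lesssim\phi_n(p-1)$.

Conversely, take any design and any interval with uniform 95 percent coverage, and apply Theorem 4(b) to its midpoint. For some potential outcomes, its length is at least $2c\,\phi_n(p-1)$ with probability at least $1/8-0.05$. So the minimax expected length has order $\phi_n(p-1)$.

When $p\ge2$ or $q=1$, the order is $\phi_n^0$. The upper bound follows from Chebyshev's inequality, and the proof of Theorem 2(b) shows that every procedure misses by $c\,\phi_n^0$.

## 5. Conclusion

We have determined the minimax risk for the global average treatment effect under spatial interference with moment bounds in place of uniform bounds. With two moments, one cluster size and a linear estimator are rate-optimal. In the heavy-tailed case they generally are not, and the optimal rate is attained by matching a range of cluster sizes to the magnitudes of the outcomes.

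Our procedures take $p$, $q$, $\psi$, and the scale of the outcomes as known. We have not determined sharp constants, and the upper bounds rely on a minimum separation between units.

## Appendix A: Proofs

We write $\varepsilon$ for $\varepsilon_r$ when $r$ is fixed. For a vector $y$ indexed by units and a region $U$, let $y(U)=n^{-1}\sum_{i\in U}y_i$.

### A.1. Upper Bounds

Part (a) of the first lemma is a dyadic form of the Hardy-Littlewood-Sobolev inequality. We prove both parts by the splitting argument familiar from Marcinkiewicz interpolation [13].

**Lemma A.1.** *Let $1<p<2$, $y\ge0$, and $\|y\|_p\le1$. Sums over $H$ range over all levels.*

*(a) If $\alpha=2-2/p$, then $\sum_H\pi_H\,y(5H)^2\lesssim\varepsilon^2$.*

*(b) If $\alpha=p-1$, then $\sum_H\pi_H\min\{y(5H)^2/x^2,\ y(5H)/x\}\lesssim(\varepsilon/x)^p$ for all $x>0$.*

*Proof.* Let $b_j=v_j^{-1/p}$ in case (a) and $b_j=x/v_j$ in case (b). Split $y=y^{j,-}+y^{j,+}$, where $y^{j,-}_i=y_i\mathbf 1\{y_i\le b_j\}$. The sequence $b_j$ is geometric, and $p-2<0<p-1$. Summing over $j$ separately for each unit gives
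$$\sum_jb_j^{p-2}\|y^{j,-}\|_2^2+\sum_jb_j^{p-1}\|y^{j,+}\|_1\lesssim\|y\|_p^p\le1. \tag{A.1}$$
At level $j$, each set $5H$ holds at most $5^dnv_j$ units, and each unit lies in $5^d$ such sets. Using the Cauchy-Schwarz inequality for the first bound,
$$\sum_{H\in\mathcal Q_j}y^{j,-}(5H)^2\lesssim v_j\|y^{j,-}\|_2^2,\qquad\sum_{H\in\mathcal Q_j}y^{j,+}(5H)\lesssim\|y^{j,+}\|_1. \tag{A.2}$$

(a) Here $\pi_j=\pi_0\varepsilon^2b_j^{2p-2}$ and $v_j=b_j^{-p}$. By (A.2), the sum is at most a constant times
$$\varepsilon^2\sum_jb_j^{p-2}\|y^{j,-}\|_2^2+\varepsilon^2\Big(\sum_jb_j^{p-1}\|y^{j,+}\|_1\Big)^2.$$
Now apply (A.1).

(b) Here $\pi_j=\pi_0(\varepsilon/x)^p\,x\,b_j^{p-1}$ and $v_j=x/b_j$. For $a,a'\ge0$, we have $\min\{(a+a')^2,a+a'\}\le4a^2+2a'$. Apply this with $a=y^{j,-}(5H)/x$ and $a'=y^{j,+}(5H)/x$. By (A.2), the sum is at most a constant times $(\varepsilon/x)^p$ times the left side of (A.1). ∎

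**Lemma A.2.** *Let $S$ be as in (8), under the layered procedure and Assumption 1.*

*(a) If $\alpha=2-2/p$, then $\mathbf E[S^2]\lesssim\varepsilon^2$.*

*(b) If $\alpha=p-1$, then $\mathbf P(|S|>x)\lesssim(\varepsilon/x)^p$ for all $x>0$.*

*Proof. Step 1.* Let $\mathcal H$ be a finite non-random set of cubes, and let $\mathcal E$ be the event that $\xi_H\ne1-t$ for all $H\in\mathcal H$. The labels remain independent given $\mathcal E$.

Each factor in (3) has mean one and vanishes when its label equals $1-t$. For $Q\ne Q'$ and $H\in\Gamma(Q)\cap\Gamma(Q')$, the product of the two factors involving $\xi_H$ has mean $(1-\pi_H)^{-1}$. This includes the cases $H=Q$ and $H=Q'$. If $H\in\mathcal H$, conditioning on $\mathcal E$ multiplies each of these means by $(1-\pi_H)^{-1}$.

For a set of cubes $\mathcal A$, write $\Pi(\mathcal A)=\prod_{H\in\mathcal A}(1-\pi_H)^{-1}$. It follows that
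$$\mathbf E[W_{tQ}\mid\mathcal E]=\Pi(\Gamma(Q)\cap\mathcal H)=:k_Q$$
and, for $Q\ne Q'$,
$$\operatorname{Cov}(W_{tQ},W_{tQ'}\mid\mathcal E)=k_Qk_{Q'}\Big[\Pi\big((\Gamma(Q)\cap\Gamma(Q'))\setminus\mathcal H\big)-1\Big].$$
Any $\mathcal A\subset\Gamma(Q)$ has $\sum_{H\in\mathcal A}\pi_H\le1/2$, so $1\le\Pi(\mathcal A)\le1+2\sum_{H\in\mathcal A}\pi_H\le2$. Also, $\mathbf E[W_{tQ}^2\mid\mathcal E]\le2k_Q/\pi_Q\le4/\pi_Q$.

*Step 2.* Every $Q$ with $H\in\Gamma(Q)$ lies inside $5H$, and $\sum_jg_j(\bar Y_i)\le\bar Y_i$. Hence $\sum_{Q:H\in\Gamma(Q)}|x_Q|\le2\bar Y(5H)$. Using Step 1 and exchanging the order of summation,
$$|\mathbf E[S\mid\mathcal E]|\le4\sum_{H\in\mathcal H}\pi_H\bar Y(5H),\qquad\operatorname{Var}(S\mid\mathcal E)\le4\sum_Q\frac{x_Q^2}{\pi_Q}+32\sum_{H\notin\mathcal H}\pi_H\bar Y(5H)^2. \tag{A.3}$$
By the Cauchy-Schwarz inequality, $\sum_{Q\in\mathcal Q_j}x_Q^2\le4v_j\tau_j^2\mu_j$. So (5) and (6) give
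$$\sum_Q\frac{x_Q^2}{\pi_Q}\lesssim\sum_j2^{jd\alpha}v_j\tau_j^2\mu_j=\varepsilon^2\sum_j\frac{\mu_j}{u_j}\lesssim\varepsilon^2. \tag{A.4}$$

*Step 3.* For (a), take $\mathcal H=\varnothing$ and combine (A.3), (A.4), and Lemma A.1(a).

For (b), we may assume $x\ge\varepsilon$. Take $\mathcal H=\{H:\bar Y(5H)>x\}$. By Lemma A.1(b),
$$\mathbf P(\mathcal E^c)\le\sum_{H\in\mathcal H}\pi_H\bar Y(5H)/x\lesssim(\varepsilon/x)^p.$$
The same lemma, with (A.3) and (A.4), gives
$$x^{-2}\,\mathbf E[S^2\mid\mathcal E]\lesssim(\varepsilon/x)^{2p}+(\varepsilon/x)^2+(\varepsilon/x)^p\lesssim(\varepsilon/x)^p.$$
Markov's inequality finishes the proof. ∎

*Proof of Theorem 4(a).* Apply Lemma A.2(b) to each of the four sums in (7), with $x$ a sufficiently large multiple of $\eta^{-1/p}\varepsilon$. ∎

*Proof of the upper bounds in Theorems 2 and 3(a).* For Theorem 2(a), use Theorem 1 with the best $r$, or the estimator zero.

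For the other two bounds, consider the single-scale procedure, whose weights are bounded by a constant. By (4), replacing $Y_i$ with $Y_i(t\mathbf 1)$ in arm $t$ changes the estimator by at most $C\|\Delta(r)\|_1\le C\psi(r)$. After this replacement the estimator is unbiased. The weights of each cube are independent of those of all but $9^d$ cubes, so the variance is at most a constant times
$$\sum_Q\bar Y(Q)^2\le\Big(\sum_Q\bar Y(Q)^{\bar p}\Big)^{2/\bar p}\le\big(v_0^{\bar p-1}\|\bar Y\|_{\bar p}^{\bar p}\big)^{2/\bar p}\le\varepsilon^2.$$
The middle step is Hölder's inequality. Thus the root mean-squared error is $\lesssim\varepsilon_r+\psi(r)$ for every $(p,q)$. This estimator and the estimator zero are both linear. ∎

### A.2. Lower Bounds

Fix a procedure, and let $R$ be its worst-case root mean-squared error. If it misses by $x$, then $R\ge x/\sqrt8$.

For a set of units $G$, let $w_G=|G|/n$, let $\mathbf 1_G$ be its indicator vector, and let $F_G$ be the event that every unit of $G$ is treated. Outcomes not specified in a construction are zero.

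For $p<\infty$ and nonempty $G$, consider the outcomes $Y_i(\mathbf z)=\pm w_G^{-1/p}(1-z_i)$ for $i\in G$. Both choices of sign lie in $\mathcal Y$. They have $\theta_n=\mp w_G^{1-1/p}$ and produce the same data on $F_G$. Averaging the two squared errors gives
$$R^2\ge\mathbf P(F_G)\,w_G^{2-2/p}. \tag{A.5}$$

Let $c_1=1/(2(L+1)^d)$. For admissible $s$, an *$s$-group* is a set of exactly $\lceil c_1s^d\rceil$ units with diameter at most $s$. It satisfies $c_1s^d/n\le w_G\le s^d/n$.

**Lemma A.3.** *If positive integers $s_1,\dots,s_N$ satisfy $\sum_ks_k^d\le n/2$, there are disjoint sets $G_1,\dots,G_N$ such that $G_k$ is an $s_k$-group.*

*Proof.* For admissible $s$, the population is covered by at most $(L+1)^dn/s^d$ disjoint half-open cubes of side $s$. So any set of at least $n/2$ units has at least $c_1s^d$ members in one cube, and hence contains an $s$-group. Choose the groups one at a time. At least $n/2$ units remain at each step. ∎

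The next lemma applies Le Cam's method with two mixtures [14, Chapter 2].

**Lemma A.4.** *Consider disjoint nonempty sets of units $G$ with numbers $0<\delta_G\le\sigma_G$. Suppose that*
$$\Big\|\sum_G2\sigma_G\mathbf 1_G\Big\|_p\le1,\qquad\Big\|\sum_{G:\operatorname{diam}G>s}\delta_G\mathbf 1_G\Big\|_q\le\psi(s)\ \text{ for all }s\ge0. \tag{A.6}$$
*If $\sum_G(\delta_G/\sigma_G)^2\mathbf 1\{F_G\}\le1/12$ with probability at least $1/2$, the procedure misses by $\frac12\sum_Gw_G\delta_G$.*

*Proof.* Let $U_G$ be independent of each other and of $\xi$, with density $f(x)=\frac32(1-|x|)^2$ on $[-1,1]$. For $b\in\{0,1\}$, put
$$Y_i(\mathbf z)=\sigma_GU_G+b\,\delta_G\prod_{k\in G}z_k,\qquad i\in G.$$
By (A.6), these outcomes always lie in $\mathcal Y$. They have $\theta_n=b\sum_Gw_G\delta_G$.

Given $\xi$, the data are equivalent to the independent variables $U_G+b(\delta_G/\sigma_G)\mathbf 1\{F_G\}$. The function $\sqrt f$ is absolutely continuous on $\mathbb R$, and its derivative has squared integral 3. Hence
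$$\int\big(\sqrt{f(x)}-\sqrt{f(x-h)}\big)^2dx\le3h^2.$$
This squared Hellinger distance is subadditive over products, and its square root bounds total variation. On the event in the lemma, the conditional laws of the data for $b=0$ and $b=1$ are therefore within $1/2$ in total variation.

An estimate cannot be strictly within $\frac12\sum_Gw_G\delta_G$ of both values of $\theta_n$. So the two conditional probabilities of an error at least this large sum to at least $1/2$ on that event. The unconditional probabilities sum to at least $1/4$. Some $b$ and some realization of $(U_G)$ thus give probability at least $1/8$. ∎

**Lemma A.5.** *Every procedure misses by $\varepsilon_1/4$.*

*Proof.* Suppose $p\le2$. Choose a unit $i$ and an arm $t$ with $\mathbf P(D_i\ne t)\ge1/2$, and let $Y_i(\mathbf z)=\pm n^{1/p}\mathbf 1\{z_i=t\}$. The two values of $\theta_n$ are $2\varepsilon_1$ apart, and the data agree when $D_i\ne t$. For one sign, the error is at least $\varepsilon_1$ with probability at least $1/4$.

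Suppose $p>2$. Let $Y_i(\mathbf z)=U_{i,z_i}$ for $2n$ independent uniform signs $U_{i,t}$. Given $\xi$ and the data, $n\theta_n$ is a constant plus a sum of $n$ independent signs. The atoms of that sum are spaced 2 apart, and each has mass at most $\min\{1/2,n^{-1/2}\}$. An interval of length $\sqrt n/2$ contains at most $1+\sqrt n/4$ atoms, so it has mass at most $3/4$. The error is therefore at least $n^{-1/2}/4$ with average probability at least $1/4$. ∎

*Choice of scale.* Each rate has the form $\phi=\min\{1,\min_r(\varepsilon_r+\beta_r)\}$, where $\beta_r$ is $B_r(\alpha)$ or $\psi(r)$. Let $c_2\le1/2$ be a small constant. If $\varepsilon_1>c_2\phi$, Lemma A.5 shows that every procedure misses by a constant multiple of $\phi$. This gives the lower bounds in Theorems 2, 3(a), and 4 in that case.

Otherwise, let $r$ be the largest integer with $\varepsilon_r\le c_2\phi$. It is admissible because $\varepsilon_r<1$. Since $\varepsilon_{r+1}\le2^d\varepsilon_r$ and $\varepsilon_r+\beta_r\ge\phi$, we have
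$$\varepsilon_r\asymp\phi,\qquad\beta_r\ge\varepsilon_r,\qquad m\ge m_0, \tag{A.7}$$
where the constant $m_0$ can be made as large as we wish by the choice of $c_2$. We take $m_0\ge2$, and for the layered rates also $m_0^{1-1/\kappa}\ge8$. Except in the proof of Theorem 3(b), we use this $r$ for the rest of the subsection.

**Lemma A.6.** *In the heavy-tailed case, let $\alpha\in\{2-2/p,\ p-1\}$, and assume (A.7) with $\beta_r=B_r(\alpha)$. There exist a probability vector $(\lambda_j)_{j=0}^J$, numbers $h_j\in(0,1]$, and families $\mathcal G_j$ of $r_j$-groups, with all groups mutually disjoint, such that*
$$|\mathcal G_j|\,h_j\lesssim\lambda_j2^{jd\alpha} \tag{A.8}$$
*and the following holds for $I=\sum_jh_j\sum_{G\in\mathcal G_j}\mathbf 1\{F_G\}$. If $M\ge1$ and $\mathbf P(I\le M^2)\ge1/2$, then every estimator misses by $c\,\varepsilon/M$.*

*Proof. Step 1.* We choose the weights $\lambda_j$. For $q<\infty$, let $\nu_j=\psi(r_j)^q-\psi(r_{j+1})^q$ for $j<J$, and let $\nu_J=\psi(r_J)^q$. Put $Z=\sum_j\nu_ju_j^{q-1}$. Since $q>1$, the sequence $u_j^{q-1}$ increases geometrically, so
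$$\varepsilon^q\le B_r(\alpha)^q=\sum_k\nu_k\sum_{j\le k}u_j^{q-1}\lesssim Z.$$
Set $\lambda_j=\nu_ju_j^{q-1}/Z$. For every $k\le J$,
$$\sum_{j\ge k}\lambda_ju_j(\varepsilon/u_j)^q=\frac{\varepsilon^q}Z\,\psi(r_k)^q\lesssim\psi(r_k)^q. \tag{A.9}$$
For $q=\infty$, put all the weight on an index $j_*$ maximizing $\psi(r_j)u_j$. Then $\varepsilon/u_{j_*}\le\psi(r_{j_*})$.

*Step 2.* We choose the groups. Note that $v_j/u_j=2^{-jd(\kappa-1)}$. Let $b=(1-2^{-d(\kappa-1)})/2$ and $\mathcal J=\{j:\lambda_j\ge bv_j/u_j\}$. The indices outside $\mathcal J$ have total weight at most $1/2$.

Let $N_j=\lceil\lambda_ju_j/(4v_j)\rceil$ for $j\in\mathcal J$, and $N_j=0$ otherwise. Then
$$\tfrac14\lambda_ju_j\le N_jv_j\le\big(\tfrac14+\tfrac1b\big)\lambda_ju_j\qquad(j\in\mathcal J). \tag{A.10}$$
Since $u_J\le1$, we have $v_J\le m^{-(1-1/\kappa)}\le1/8$. Hence $\sum_jN_jv_j\le1/4+2v_J\le1/2$, and Lemma A.3 supplies disjoint groups with $|\mathcal G_j|=N_j$.

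Put $h_j=\varepsilon^2/(u_j\tau_j)^2=(\varepsilon\tau_j^{p-1})^2$. The first identity in (5) gives $h_j\le1$. The second, with (A.10), gives
$$N_jh_j\lesssim\frac{\lambda_j\varepsilon^2}{v_ju_j\tau_j^2}=\lambda_j2^{jd\alpha},$$
which is (A.8).

*Step 3.* We apply Lemma A.4 with $\sigma_G=c_3\tau_j$ and $\delta_G=c_4\varepsilon/(Mu_j)$ for $G\in\mathcal G_j$. By (A.10),
$$\sum_Gw_G(2\sigma_G)^p\lesssim c_3^p\sum_j\lambda_ju_j\tau_j^p=c_3^p.$$
So the first condition in (A.6) holds for small $c_3$.

For the second condition, the left side is zero if $s\ge r_J$. Otherwise let $k$ be the least index with $r_k>s$. Only groups of level $j\ge k$ contribute. By (A.9) and (A.10), the left side is at most $Cc_4\psi(r_k)\le Cc_4\psi(s)$. For $q=\infty$, the same bound follows from the choice of $j_*$. We fix $c_4\le c_3/4$ small enough that $Cc_4\le1$.

Now $(\delta_G/\sigma_G)^2\le h_j/(16M^2)$ for $G\in\mathcal G_j$. So $\delta_G\le\sigma_G$, and the sum in Lemma A.4 is at most $1/16$ when $I\le M^2$. Finally, (A.10) gives
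$$\sum_Gw_G\delta_G\ge\frac{c_1c_4\varepsilon}{4M}\sum_{j\in\mathcal J}\lambda_j\ge\frac{c_1c_4\varepsilon}{8M}.\qquad∎$$

*Proof of the lower bound in Theorem 2(a) and of Theorem 4(c).* Take $\alpha=2-2/p$, and assume $R<\infty$. For $G\in\mathcal G_j$, inequality (A.5) gives
$$\mathbf P(F_G)\lesssim R^2v_j^{-\alpha}=(R/\varepsilon)^2\,2^{-jd\alpha}.$$
By (A.8), $\mathbf E[I]\lesssim(R/\varepsilon)^2$. Markov's inequality allows us to apply Lemma A.6 with $M=1+CR/\varepsilon$. So under this design, every estimator misses by
$$\frac{c\,\varepsilon}{1+CR/\varepsilon}.$$
Applied to the given estimator, this yields $R(1+CR/\varepsilon)\gtrsim\varepsilon$. Hence $R\gtrsim\varepsilon\asymp\phi_n(\alpha)$, which completes Theorem 2(a).

In particular $\mathcal R_n\asymp\varepsilon$. If $R\le K\mathcal R_n$, the displayed quantity is $\gtrsim\mathcal R_n/K$, which is Theorem 4(c). ∎

*Proof of Theorem 4(b).* Take $\alpha=p-1$. If $\mathbf P(I\le1)\ge1/2$, apply Lemma A.6 with $M=1$. So suppose $\mathbf P(I>1)>1/2$.

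For each $G\in\mathcal G_j$, let $X_G$ equal $1$ or $-1$ with probability $h_j/2$ each, and $0$ otherwise, independently of everything else. Put
$$Y_i(\mathbf z)=c_5X_G\frac\varepsilon{w_G}(1-z_i),\qquad i\in G.$$
These outcomes have no interference, and $\theta_n=-c_5\varepsilon\sum_GX_G$. By (A.8) and the identity $\varepsilon^pv_j^{1-p}=2^{-jd(p-1)}$,
$$\mathbf E\|\bar Y\|_p^p\lesssim c_5^p\sum_j|\mathcal G_j|\,h_j\,\varepsilon^pv_j^{1-p}\lesssim c_5^p.$$
For small $c_5$, the outcomes therefore lie outside $\mathcal Y$ with probability at most $0.03$.

Given $\xi$, the probability that some fully treated group has $X_G\ne0$ is at least $1-e^{-I}$. When this happens, condition on $\xi$, on all $|X_G|$, and on all signs except that of the first such group. The data are then fixed, while $\theta_n$ takes two equally likely values $2c_5\varepsilon$ apart.

Thus the error is at least $c_5\varepsilon$ with overall probability at least $(1-e^{-1})/4>0.158$. After discarding the outcomes outside $\mathcal Y$, more than $1/8$ remains. The procedure therefore misses by $c_5\varepsilon$. ∎

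*Proof of the lower bound in Theorem 2(b).* By (A.7), $\psi(s)\ge\varepsilon$ for $s\le r$.

If $p\ge2$, take $\lfloor m/2\rfloor$ disjoint $r$-groups with $\sigma_G=1/2$ and $\delta_G=\varepsilon/8$. If $p<2$ and $q=1$, take a single $r$-group with $\sigma_G=m^{1/p}/2$ and $\delta_G=m^{1/p}/8$.

In both cases (A.6) holds, $\sum_G(\delta_G/\sigma_G)^2\le1/16$, and $\sum_Gw_G\delta_G\gtrsim\varepsilon$. By Lemma A.4, every procedure misses by $c\,\phi_n^0$. ∎

*Proof of the lower bound in Theorem 3(a).* The argument adapts the cell construction in Theorem 1 of [6]. As in Lemma A.3, partition the units into at most $(L+1)^dm$ sets $G$, each of diameter at most $r$ and with $w_G\le1/m$. Let $\Omega_G=n^{-1}\sum_{i\in G}\omega_i(\xi)$.

The outcomes $Y(\mathbf z)=m^{1/p}\mathbf 1_G$ lie in $\mathcal Y$ and have $\theta_n=0$. Hence $\mathbf E|\Omega_G|\le m^{-1/p}R$ for every $G$.

Now set $Y_i(\mathbf z)=\varepsilon\prod_{k\in G}z_k$ for every $G$ and $i\in G$. By (A.7), these outcomes lie in $\mathcal Y$, and they have $\theta_n=\varepsilon$. So
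$$\varepsilon-R\le\mathbf E|\hat\theta|\le\varepsilon\sum_G\mathbf E|\Omega_G|\le(L+1)^d\varepsilon\,m^{1-1/p}R=(L+1)^dR.$$
Therefore $R\gtrsim\varepsilon\asymp\phi_n^0$. ∎

*Proof of Theorem 3(b).* Let $V$ be the number of units in the largest cluster. Applying (A.5) to that cluster gives $R\gtrsim(V/n)^{1-1/p}$.

Let $r$ be the least positive integer with $\varpi^{c_1r^d/V}\le1/(2n)$. Then $r^d\lesssim V\log2n$, so $\varepsilon_r\lesssim R(\log2n)^{1-1/p}$. If $r^d>n/2$, then $\varepsilon_r\gtrsim1\ge\phi_n^0$, and the claim follows.

Otherwise, take $\lfloor n/(2r^d)\rfloor$ disjoint $r$-groups. Each meets at least $c_1r^d/V$ clusters, so it is fully treated with probability at most $1/(2n)$. With probability at least $1/2$, none is fully treated. On that event, the two sets of outcomes
$$Y_i(\mathbf z)=\pm\min\{1,\psi(r)\}\prod_{k\in G}z_k,\qquad i\in G,$$
give the same data. Both lie in $\mathcal Y$, and the groups hold a share at least $c_1/4$ of the units. So $R\gtrsim\min\{1,\psi(r)\}$. The claim follows because $\phi_n^0\le\varepsilon_r+\min\{1,\psi(r)\}$. ∎

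### A.3. Polynomial Decay

*Proof of Proposition 1.* For both values of $\alpha$,
$$A_1=\frac d\gamma+\frac p{p-1}\Big(1-\frac1\kappa\Big).$$
The numbers $\psi(r_j)u_j^{1-1/q}$, $0\le j\le J$, form a geometric sequence with ratio $2^{d\kappa(1-1/q)-\gamma}$. Also $2^J\asymp m^{1/(d\kappa)}$, $u_J\asymp1$, and $r^{-\gamma}=(m/n)^{\gamma/d}$. Comparing the norm of this sequence with its last and first terms gives $B_r(\alpha)\asymp T_1(m)+T_2(m)$, where
$$T_1(m)=n^{-\gamma/d}m^{(\gamma/d)(1-1/\kappa)},\qquad T_2(m)=\ell(m)\,n^{-\gamma/d}m^{\gamma/d-(1-1/q)}.$$
Here $\ell(m)=(\log2m)^{1/q}$ if the ratio is one, and $\ell(m)=1$ otherwise.

The function $T_1$ is increasing, and with $\varepsilon=m^{-(1-1/p)}$,
$$T_1(m)/\varepsilon=(\varepsilon^{-A_1}/n)^{\gamma/d}.$$
Every number in $[\varepsilon_1,1]$ is within a factor $2^d$ of $\varepsilon_r$ for some admissible $r$. So the restriction to integer $r$ affects only constants.

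Suppose $q>p$. Then $T_2(m)/\varepsilon=\ell(m)r^{-\gamma}m^{1/q-1/p}\lesssim1$, and $T_2$ can be dropped. Minimizing $\varepsilon+T_1(m)$ over $\varepsilon\ge\varepsilon_1=n^{-1/A_2}$ gives the stated rate.

Suppose $q\le p$. Then
$$\frac{T_2(m)}\varepsilon=\ell(m)\Big(\frac{\varepsilon^{-A_2}}n\Big)^{\gamma/d},\qquad A_2-A_1=\frac p{p-1}\Big[\frac1\kappa-\frac d\gamma\Big(1-\frac1q\Big)\Big].$$
So the ratio is one exactly when $A_1=A_2$. Moreover, $T_2$ is increasing when $A_2\ge A_1$, since then $\gamma/d\ge\kappa(1-1/q)$.

Let $\varepsilon^*$ be the rate in the proposition. At $\varepsilon\asymp\varepsilon^*$, both $T_1$ and $T_2$ are $\lesssim\varepsilon^*$, which gives the upper bound. At the same point, $T_1\asymp\varepsilon^*$ if $A_1>A_2$, and $T_2\asymp\varepsilon^*$ if $A_2\ge A_1$. That term only grows as $\varepsilon$ decreases, which gives the lower bound. ∎

## References

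[1] Bordenave, C., Gousseau, Y. and Roueff, F. (2006). The dead leaves model: a general tessellation modeling occlusion. *Adv. Appl. Probab.* **38** 31–46.

[2] Bubeck, S., Cesa-Bianchi, N. and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Trans. Inform. Theory* **59** 7711–7717.

[3] Chen, X., Kiesel, J. W. and Woody, J. R. (2026). Studentized inference in randomized experiments when a few units dominate the outcome variation. arXiv:2611.03561.

[4] Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44** 2695–2725.

[5] Faridani, S. and Leung, M. P. (2026). Designing spatial treatments. arXiv:2609.08335.

[6] Faridani, S. and Niehaus, P. (2026). Linear estimation of global average treatment effects. arXiv:2209.14181.

[7] Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* **56** 607–617.

[8] Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

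[9] Kandiros, V., Pipis, C., Daskalakis, C. and Harshaw, C. (2024). The conflict graph design: estimating causal effects under arbitrary neighborhood interference. arXiv:2411.10908.

[10] Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

[11] Leung, M. P. (2022). Rate-optimal cluster-randomized designs for spatial interference. *Ann. Statist.* **50** 3064–3087.

[12] Leung, M. P. (2025). Cluster-randomized trials with cross-cluster interference. arXiv:2310.18836.

[13] Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press.

[14] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

[15] Ugander, J. and Yin, H. (2023). Randomized graph cluster randomization. *J. Causal Inference* **11**.
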